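# Dominating K-means for two normal clusters: inadmissibility, and an asymptotically Bayes improvement in the homoscedastic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two normal clusters, the mixture model (MM) method has a smaller expected misclassification rate (EMCR) than K-means in large unbalanced samples, but it can lose to K-means in small samples. We show that this trade-off can be avoided. Here K-means is the partition with the least within-cluster sum of squares, and errors are counted up to an exchange of the cluster names.

For two clusters with a common covariance matrix, in any fixed dimension, we prove that there is a randomized rule whose EMCR never exceeds that of K-means, whatever the sample size, mixing proportion, means and covariance matrix. Its EMCR converges to the Bayes rate whenever the means differ. For unequal covariance matrices with a bounded eigenvalue ratio, we prove that K-means is inadmissible at every sample size $N\ge6$. Both results are existence theorems.

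*MSC:* 62H30; 62C15

*Keywords:* Admissibility; Bayes rule; Clustering; K-means algorithm; Misclassification rate; Mixture model

## 1. Introduction

The K-means algorithm (MacQueen, 1967) seeks the partition with the least within-cluster sum of squares. It maximizes a normal likelihood in which the cluster memberships are parameters (Scott and Symons, 1971), and such estimates are generally inconsistent (Bryant and Williamson, 1978). The MM method fits a normal mixture and substitutes the estimates into the Bayes rule. It attains the Bayes rate asymptotically, but it must estimate the mixing proportion.

Qiu and Tamhane (2007) compared the two methods for two univariate clusters and found that each can beat the other. For mixtures of N(1,1) and N(3,1) with mixing proportion 0.1 and $N=50{,}000$, their simulated error rates are 0.335 for K-means and 0.071 for the MM method. With proportion 0.5 and $N=50$, the rates are 0.163 and 0.208. A user cannot settle the choice by looking at $N$, because a sample of any size is effectively small if the clusters are close enough. So we ask whether the large-sample accuracy of the MM method can be had without ever doing worse than K-means.

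Theorem 1 shows that it can, for two homoscedastic clusters in any fixed dimension, with no restriction on separation, imbalance or correlation. The rule is never worse than K-means, and it is asymptotically Bayes when the means differ. For all large $N$ it is strictly better than K-means, simultaneously at all parameter values except those at which every rule has the same EMCR. Theorem 2 treats small samples and heteroscedasticity. It shows that K-means is inadmissible for every $N\ge6$ when the covariance eigenvalues have a bounded ratio.

A preliminary test for imbalance does not by itself give Theorem 1. The test errs with probability about $e^{-cN}$ at parameter values that favour K-means, and this cost must be recovered at each of them. Our main step is a modification of K-means that moves a single observation and gains enough to pay for the test everywhere.

Earlier comparisons concern limits or rates. Pollard (1981) identified the limit of K-means. Lu and Zhou (2016) and Ndaoud (2022) obtained minimax error exponents for separated mixtures. Serov et al. (2026) quantified the bias of hard assignment at weak separation. Gassiat et al. (2023) studied our loss function and showed that, for two independent classes with known parameters, the Bayes classifier is also the best clustering rule. Finite-sample optimality results are classical for classification with labelled training samples (Das Gupta, 1965). The closest precedent for our question is Robbins (1951). For two known normal populations, his rule adapts to the unknown proportion at the price of a slightly larger risk near balance. We know of no earlier proof that K-means is inadmissible for the misclassification rate.

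We borrow two ideas from decision theory. An admissible rule must be nearly Bayes for some prior (Stein, 1955), and Bayes rules in normal models have an analytic structure that a given rule may lack (Sacks, 1963; Brown, 1971). The new work is to exhibit this lack for K-means, quantitatively and uniformly over the parameter space.

Section 2 sets up the problem and Section 3 collects three tools. Sections 4 and 5 treat the homoscedastic and heteroscedastic cases. Section 6 discusses the scope of the results.

## 2. Problem formulation and notation

Let $(X_i,Z_i)$, $1\le i\le N$, be independent and identically distributed. The label $Z_i$ equals $+1$ with probability $\eta_+=\eta\in(0,1)$ and $-1$ with probability $\eta_-=1-\eta$. Given $Z_i=\pm1$, the observation $X_i\in\mathbb R^m$ has the $\mathrm N(\mu_\pm,\Sigma_\pm)$ density $f_\pm$. The parameter $\theta$ is unknown, and only the $X_i$ are observed. Put $f=\eta_+f_++\eta_-f_-$ and
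$$\tau(x)=E(Z\mid X=x)=\tanh h(x),\qquad h=\tfrac12\ln\frac{\eta_+f_+}{\eta_-f_-}.$$

A rule, possibly randomized, returns $s\in\{\pm1\}^N$. Its misclassification rate is
$$\mathrm{MCR}=\frac12\Big(1-\frac1N\Big|\sum_i s_iZ_i\Big|\Big),$$
and $\mathrm{EMCR}=E_\theta\,\mathrm{MCR}$. This is the error rate under the better of the two ways of naming the clusters. Qiu and Tamhane name them by the order of the means, which is natural only for $m=1$.

We call $|\sum s_iZ_i|$ the *score*. The *gain* of a rule is its expected score minus that of K-means. We call $\theta$ *trivial* if $\eta=\frac12$ and $f_+=f_-$. All rules have the same EMCR at a trivial $\theta$.

KM denotes the partition into two clusters that minimizes the within-cluster sum of squares. It is almost surely unique. It assigns each point to the nearer centroid, so it is cut out by a half-space.

Under homoscedasticity, $\Sigma_+=\Sigma_-=\Sigma$ and $h(x)=a+b'x$ with $b=\Sigma^{-1}(\mu_+-\mu_-)/2$. We then write
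$$\delta=|\Sigma^{-1/2}(\mu_+-\mu_-)|,\qquad w(\theta)=\min\{1,(\eta-\tfrac12)^2+\delta^2\},\qquad \eta_{\max}=\max(\eta_+,\eta_-).$$

The positive constants $c,C$ may change from line to line. In Section 4 they may depend on $m$ and on constants already fixed, but not on $N$, $\theta$ or the data.

## 3. Three tools

Given the data, the labels are independent with means $\tau(X_i)$. Fix $s_1,\dots,s_{N-1}$ and put
$$W=\sum_{i<N}s_iZ_i,\qquad \Psi=E(\operatorname{sgn}W\mid X_1,\dots,X_N),\qquad\operatorname{sgn}0=0.$$

**Lemma 1.** *Changing $s_N$ from $-1$ to $+1$ increases the conditional expected score by $2\tau(X_N)\Psi$. Moreover, $\Psi$ is an odd polynomial in the $u_i=s_i\tau(X_i)$, affine in each, and its partial derivatives of all orders are at most 1 in modulus on $[-1,1]^{N-1}$. With $V_i=W-s_iZ_i$,*
$$\tfrac12\Pr(|V_i|\le1)\le\frac{\partial\Psi}{\partial u_i}=\tfrac12E[\operatorname{sgn}(V_i+1)-\operatorname{sgn}(V_i-1)]\le\Pr(|V_i|\le1).$$
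*In particular $|\Psi|\le N\max_i|\tau(X_i)|$.*

**Proof.** For integer $W$ we have $|W+Z_N|-|W-Z_N|=2Z_N\operatorname{sgn}W$. Also $\Psi=\sum_z\operatorname{sgn}(\sum z_i)\prod(1+z_iu_i)/2$, where $z$ runs over $\{\pm1\}^{N-1}$. □

**Lemma 2.** *Let $\mathcal G$ be a set of continuous functions on a compact metric space. Suppose every convex combination of members of $\mathcal G$ has supremum norm at least $\varepsilon>0$. Then some signed measure $\nu$ of total variation 1 satisfies $\int g\,d\nu\ge\varepsilon$ for all $g\in\mathcal G$.*

**Proof.** Separate the convex hull from the open ball of radius $\varepsilon$, and apply the Riesz representation theorem. □

**Lemma 3.** *Let $\mathcal B$ be a fixed closed ball in $\mathbb R^d$ and $U$ a fixed complex neighbourhood of it. Let $F$ be holomorphic on $U$, and let $I\subset\mathcal B$ be a cube of side $\ell\le\frac12$.*

*(a) If $|F|\le1$ on $U$ and $|F|\le\varepsilon\le1$ on $I$, then $|F|\le\varepsilon^{c/\ln(1/\ell)}$ on $\mathcal B$.*

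*(b) Let $N^{-4}\le\ell\le N^{-1}$ and $k\ge\ln^2N$, with $N$ large. If $|F|\le N^C$ on $U$ and $|F|\le N^{-k}$ on the equally spaced grid of $k^d$ points in $I$, then $|F|\le e^{-ck}$ on $\mathcal B$.*

**Proof.** (a) Restrict $F$ to the complex line through the centre of $I$ and a given point of $\mathcal B$. In a neighbourhood of fixed width of the segment joining them, a subsegment of length $\ell/2$ has harmonic measure at least $c/\ln(1/\ell)$ at the given point. Apply the two-constants theorem (Ransford, 1995, Section 4.3).

(b) Interpolate on the grid, one coordinate at a time. The interpolant is at most $C^kN^{-k}$ on $I$. By Cauchy's estimates, the error is at most $N^C(C\ell)^k$. Thus $|F|\le N^{-k/2}$ on $I$, and (a) applies to $F/N^C$. □

## 4. Homoscedastic mixtures with two clusters

**Theorem 1.** *Fix $m\ge1$ and consider the homoscedastic model. Let $R_N$ be any sequence of rules that split the sample by a half-space chosen measurably from the data. There are randomized rules $R_N^*$ and an integer $N_0(m)$ with the following properties.*

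*(a) $\mathrm{EMCR}(R_N^*)\le\mathrm{EMCR}(\mathrm{KM})$ for every $N$ and every $\theta$. The inequality is strict if $N\ge N_0(m)$ and $\theta$ is not trivial.*

*(b) If $\mu_+\ne\mu_-$, then $\mathrm{MCR}(R_N^*)-\min\{\mathrm{MCR}(R_N),\mathrm{MCR}(\mathrm{KM})\}\to0$ in probability.*

*(c) $R_N^*$ returns the partition of $R_N$, that of KM, or that of KM with one observation moved.*

*In particular, if $R_N$ is the Bayes rule evaluated at a consistent estimate of $\theta$, then $\mathrm{EMCR}(R_N^*)$ converges to the Bayes rate whenever $\mu_+\ne\mu_-$.*

### 4.1. Stable subsamples

Call a sample with covariance matrix $T\succ0$ *$L$-spread* if every partition of it into at most two groups has pooled within-group covariance matrix $\succeq T/L$. All sample covariances are divided by the sample size.

**Lemma 4.** *There is $A_0=A_0(m)$ such that the following holds for large $n$, all $\theta$ and any given labels, with probability at least $1-e^{-4n}$. The vectors $\epsilon_i=\Sigma^{-1/2}(X_i-\mu_{Z_i})$ satisfy $\sum_{i\le n}|\epsilon_i|^2\le A_0n$, and every partition of $X_1,\dots,X_n$ into at most two groups has within-group covariance matrix $\succeq\Sigma/A_0$.*

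*Call such a sample typical. If a typical sample is $L$-spread and a fraction $p$ of it has the minority label, then*
$$\Sigma/A_0\preceq T\preceq LA_0\Sigma,\qquad p(1-p)\delta^2\le2(L+1)A_0.\tag{4.1}$$

**Proof.** The first property is a chi-square tail bound. For the second, refine the partition by the true labels. This shows that the whitened within-group scatter dominates a Wishart matrix with $n-4$ degrees of freedom. The diagonal entries of the inverse of that matrix are reciprocals of $\chi^2_{n-m-3}$ variables. So its least eigenvalue is below $n/A_0$ with probability at most $m\Pr(\chi^2_{n-m-3}\le mn/A_0)\le m(C/A_0)^{n/3}$. Take $A_0$ large and sum over the $2^n$ partitions.

The upper bound on $T$ follows by applying the spread condition to the true partition. The bound on $p$ follows from $\mu_{Z_i}=X_i-\Sigma^{1/2}\epsilon_i$. □

Put $r=\lceil(\ln N)^{2m+5}\rceil$ and $n=N-r-1$. Call $X_1,\dots,X_n$ the *base*, and let $\bar X$ and $T$ be its mean and covariance matrix. The *frame* of the base is the coordinate system $x=T^{-1/2}(X-\bar X)$. In this frame K-means uses the inner product $\langle x,y\rangle=x'Ty/\|T\|$, whose norm satisfies $|x|_K\le|x|$.

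The base is *$L$-stable* if it is $L$-spread, all $|x_i|\le L$, and it has a labelling $s$ with two properties:

1. Both groups have at least $n/L$ members, and their means satisfy $|\bar x_+-\bar x_-|_K\ge1/L$.
2. Whenever the other $r+1$ observations have norm at most $L+3$, every optimal partition of the full sample restricts to $\pm s$ on the base.

A parameter is *$A$-regular* if, in the frame, $I/A\preceq\Sigma\preceq AI$ and one component has weight at least $1/A$ and mean of norm at most $A$.

**Lemma 5.** *(a) Given $\delta_0<\infty$ and $0<\varepsilon\le1$, there is $L$ such that, for large $N$, the base is $L$-stable with probability at least $e^{-\varepsilon N}$ whenever $\delta\le\delta_0$. For every $\theta$ this probability is at least $\eta_{\max}^Ne^{-\varepsilon N}$.*

*(b) Given $L$, there is $A$ such that, for large $N$ and every $\theta$, the probability that the base is $L$-stable and $\theta$ is not $A$-regular is at most $2e^{-4n}$.*

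**Proof.** (a) Let $\delta\le\delta_0$. In this proof use coordinates in which the common covariance matrix is $I$ and $\mu_+=0$. Normalize the K-means norm to have operator norm 1. Let $\mathcal A$ be the set of bases that lie in the ball of radius $R_0$ and have all within-group covariance matrices $\succeq I/A_0$. For large fixed $R_0$, Lemma 4 gives $\Pr(\mathcal A)\ge e^{-\varepsilon n/2}$.

Take $x\in\mathcal A$ with unique optimal labelling $\pm s$ and centroid difference $D$. Splitting at the mean along the leading axis of the K-means norm gives a between-group sum of squares of at least $cn$. So the optimal value $B(s)$ is at least $cn$. Hence both groups have at least $cn$ members, and $|D|_K\ge c$.

Push the groups apart by setting $\tilde x_i=x_i+\varepsilon_1s_iD$. For a labelling $s^*$, let $v_{s^*}\in\mathbb R^n$ be $s^*$ centred and scaled to unit length. Then $B(s^*)=|\sum_iv_{s^*,i}x_i|_K^2$. The corresponding quantity for $\tilde x$ satisfies
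$$\tilde B(s^*)^{1/2}\le B(s)^{1/2}\,(1+2\varepsilon_1|v_s'v_{s^*}|),\tag{4.2}$$
with equality at $s^*=s$. Thus $\pm s$ is the unique optimum for $\tilde x$, and the map $x\mapsto\tilde x$ is injective. It is piecewise linear with Jacobian $(1+2\varepsilon_1)^m$, and it changes the log-likelihood by at most $C\varepsilon_1n$. For small fixed $\varepsilon_1$, the image of $\mathcal A$ therefore has probability at least $e^{-\varepsilon N}$. Its within-group covariance matrices are still $\succeq I/(4A_0)$.

Now add $r+1$ points from any fixed ball to $\tilde x$, and let $s^*$ be the restriction of an optimal partition. The new points raise the minimal sum of squares by at most $Cr$, so $\tilde B(s^*)\ge\tilde B(s)-Cr$. By (4.2), $|v_s'v_{s^*}|=1-o(1)$. Hence $s^*$ agrees with $\pm s$ at all but $o(n)$ indices, and the optimal centroids are within $o(1)$ of those of $s$. After the push, each base point is nearer to its own centroid by a fixed margin. Therefore $s^*=\pm s$.

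The covariance matrix of $\tilde x$ lies between $cI$ and $CI$, so $\tilde x$ is $L$-stable for a large fixed $L$. For general $\theta$, condition on all base labels being that of the heavier component, and use the case $\delta=0$.

(b) Suppose the base is typical and stable. Then (4.1) bounds $\Sigma$ in the frame. Some observation with the majority label has $|\epsilon_i|^2\le2A_0$, which bounds the mean of that component. The probability that a component of weight below $e^{-10}$ holds the majority is at most $2^ne^{-5n}\le e^{-4n}$. □

Fix $L$ and $A$, and work in the frame. Let $\mathcal B$ be the closed ball of radius $R=3L+9$ about the origin. Write
$$\|\tau\|=\max_{\mathcal B}|\tau|,\qquad\omega=\max_{\mathcal B}\tau-\min_{\mathcal B}\tau.$$

**Lemma 6.** *There is a convex complex neighbourhood $U$ of $\mathcal B$ such that, for all $A$-regular $\theta$, the functions $f$ and $\tau$ are holomorphic on $U$, with $|f|\le C$ and $|\tau|\le C\|\tau\|$ there. On $\mathcal B$ we have $f\ge c$ and $1-\tau^2\ge c\omega^2$. Also $\omega\le C\min(1,|b|)$ and $\|\tau\|^2\ge c\,w(\theta)$.*

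**Proof.** The bounds on $f$ and $\omega$ are immediate. Let $\mu$ be the mean of the component that is not controlled by regularity, and let $C_0$ be a large constant.

Suppose $|\mu|\ge C_0$. Then $\tau=\pm(1-v)/(1+v)$, where $v$ is the ratio of the weighted density of that component to that of the other. Within complex distance 1 of $\mathcal B$ we have $|v|\le Ce^{-c|\mu|^2}\le\frac12$. So $|\tau|\le3$ there, and $\|\tau\|\ge\frac13$. On $\mathcal B$,
$$1-\tau^2\ge\min v\ge e^{-C|\mu|}\max v\ge(\max v)^2\ge\omega^2/4.$$

Suppose $|\mu|<C_0$. Then $|b|\le C$, so $1-\tau^2$ varies by a bounded factor on $\mathcal B$, and $\omega\le C\min_{\mathcal B}(1-\tau^2)$. On a narrow $U$ we have $|\operatorname{Im}h|\le\pi/4$, whence $|\tau|\le C\min(1,|a|+|b|)\le C\|\tau\|$. Finally, $\delta+|\ln(\eta_+/\eta_-)|\le C(|a|+|b|)$. □

### 4.2. Improving K-means by moving one observation

**Proposition 1.** *Fix $L$ and $A$, and let $N$ be large. For every $L$-stable base there is a function $\psi$ of the last $r+1$ observations, with values in $[0,1/N]$, that has the following property. Moving $X_N$ to the other KM cluster with probability $\psi$ gives a gain, conditional on the base, of at least $e^{-N^{2/3}}w(\theta)$ for every $A$-regular $\theta$. The function can be chosen jointly measurable in the whole sample.*

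**Proof.** Choose the sign of the base labelling $s$ so that $M_0=\sum_{i\le n}s_i\ge0$. Put
$$S_0=\sum_{i\le n}s_ix_i,\quad W_0=\sum_{i\le n}s_iZ_i,\quad D=\bar x_+-\bar x_-,\quad t_0=\frac{\bar x_++\bar x_-}2=-\frac{M_0S_0}{n^2-M_0^2}.$$
Stability gives $cN\le|S_0|_K\le|S_0|\le LN$, $M_0\le(1-c)N$ and $|t_0|\le L$.

A *configuration* $(y,\sigma,t)$ consists of points $y_1,\dots,y_r$, labels $\sigma_1,\dots,\sigma_r$ assigned to them, and the position $t$ of the last observation. With $\Psi$ as in Lemma 1, define
$$\Lambda=f(t)\prod_jf(y_j),\qquad\Gamma_\theta(y,\sigma,t)=\Lambda\,\tau(t)\,\Psi(y,\sigma).$$
By Lemma 6 and the polynomial form of $\Psi$,
$$|\Gamma_\theta|\le NC^r\|\tau\|^2\quad\text{on }U^{r+1}.\tag{4.3}$$

Let $Q(y,\sigma,t)$ be the within-cluster sum of squares with $t$ in the minus cluster, less that with $t$ in the plus cluster. Adding $t$ to a cluster of size $k$ and mean $\bar x$ costs $k|t-\bar x|_K^2/(k+1)$. So $Q$ is a polynomial, and uniformly on bounded complex sets
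$$Q=2\langle t-t_0,D\rangle+O(r/N).\tag{4.4}$$

A *formal tie* is a configuration with $Q=0$, $y\in\mathcal B^r$ and $|t|\le L+1$. A *genuine tie* is one with $Q=0$, $|t|\le L+2$ and $|y_j-\bar x_{\sigma_j}|\le1/(4L)$ for all $j$. Let $\mathcal T$ be the compact set of genuine ties. Near $\mathcal T$, stability and the nearest-centroid property show that KM assigns the labels $(s,\sigma,\operatorname{sgn}Q)$.

*Claim.* If $\pi$ is a finitely supported measure on the $A$-regular parameters with $\int\|\tau\|^2d\pi=1$, then $\max_{\mathcal T}|\int\Gamma_\theta\,d\pi|\ge e^{-\sqrt N}$.

Suppose that the claim fails. Call a quantity *negligible* if its modulus is at most $\exp(-N^c)$. This property survives multiplication by $N^{Cr}$ and raising to the power $1/(Cr)$. Steps 1–6 derive a contradiction, and Step 7 deduces the proposition from the claim.

*Step 1: $\int\Gamma_\theta\,d\pi$ is negligible at every formal tie.*

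Given a formal tie, put $y_j(\zeta)=\bar x_{\sigma_j}+\zeta(y_j-\bar x_{\sigma_j})$ for $\zeta$ in a small fixed complex neighbourhood of $[0,1]$. By (4.4),
$$Q(y(\zeta),\sigma,t+\xi D)=2\xi|D|_K^2+O(r/N)\qquad(|\xi|\le1).$$
By Rouché's theorem there is a unique root $\xi(\zeta)=O(r/N)$. It is holomorphic, real for real $\zeta$, and zero at $\zeta=1$. For $0\le\zeta\le1/(8LR)$ the resulting configuration is a genuine tie. Now apply Lemma 3(a) in the variable $\zeta$, using (4.3).

*Step 2: many formal ties that use the same points.*

Put $M=M_0+\sum\sigma_j$ and $S=S_0+\sum\sigma_jy_j$. If all $N$ points sum to zero, the two between-cluster sums of squares are $N|S\pm t|_K^2/\{N^2-(M\pm1)^2\}$. Hence $Q=0$ is equivalent to
$$\langle S,t\rangle+\frac{M}{N^2-M^2-1}\big(|S|_K^2+|t|_K^2\big)=0.\tag{4.5}$$

Let $M_1$ be the least integer above $M_0$ with the parity of $N-1$, and let $M_2=M_1+2$. Put $\kappa_i=M_i/(N^2-M_i^2-1)$, and let $\rho_i$ be the smaller root of $\rho=\kappa_i(1+\rho^2)$. Then
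$$\rho_i=\kappa_i\{1+O(N^{-2})\},\quad N^{-2}\le\rho_i\le C/N,\quad\rho_2-\rho_1\ge2N^{-2},\quad\rho_iS_0=-t_0+O(r/N).$$
Put $k_1=\lceil\ln^4N\rceil$ and $k_2=\lceil\ln^2N\rceil$. We list two families of solutions $(M,S,t)$ of (4.5).

- **Family I** consists of $(M_i,\lambda S_0,-\lambda\rho_iS_0)$ for $i=1,2$ and $\lambda=1+jN^{-2}$, $0\le j<k_1$.
- **Family II** consists of $(M_1,\lambda S_0+v,t)$. Here $t$ runs over the grid of $k_2^m$ points in the cube of side $N^{-3}$ centred at $-\rho_1S_0$. The vector $v$ is $0$ or $N^{-2}$ times a coordinate vector, and $\lambda=1+O(N^{-2})$ is chosen to satisfy (4.5).

Such a $\lambda$ exists. Indeed, the left side of (4.5) is $O(N^{-2})$ at $\lambda=1$, and its derivative in $\lambda$ is $(1+o(1))\kappa_1|S_0|_K^2\ge c$ nearby. In both families $|S-S_0|\le1$ and $|t|\le L+1$.

To each listed triple attach the *block* $(t,-t,p,-p)$, where $p=(S-S_0+t)/2$. An *idle* block has labels $(+,+,-,-)$ and contributes nothing to $M$ or $S$. In an *active* block, $t$ is the last observation and the other three points have labels $(+,+,-)$. It contributes $1$ to $M$ and exactly the required $S-S_0$ to $S$.

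Take all the blocks, and place the remaining points at $0$. There is room, since the number of blocks is $o(r)$. Make one block active and the others idle, and label the points at $0$ so as to obtain the required $M$. This realizes every listed triple as a formal tie. All these ties use the same multiset of points, so they have the same $\Lambda$.

*Step 3: with $q=\Pr_\theta(|W_0|\le r\mid\text{base})$,*
$$\int\omega\|\tau\|^2q\,d\pi\quad\text{is negligible.}\tag{4.6}$$

Take a triple from Family II with $v=0$ and $t$ a vertex of the cube, and let $e$ be a coordinate vector. For this step only, use the active block of this triple, the points $t,t,-2t$ labelled $+$, the points $t-e,t+e,-2t$ labelled $-$, and points at $0$. This gives a formal tie. Exchanging the labels of the pair $t,t$ with those of the pair $t-e,t+e$ gives another, with the same $\Lambda$.

Let $Y$ be the sum of the true labels at $t,t$ less the sum of those at $t-e,t+e$. The two ties have $W=W^*\pm Y$, with $W^*$ independent of $Y$. Since $h$ is affine, $\Pr(Y=4)=\Pr(Y=-4)$. Therefore the two values of $\Psi$ differ by
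$$\tfrac12E(Y)\;E[\operatorname{sgn}(W^*+2)-\operatorname{sgn}(W^*-2)].$$
With $\beta=b'e$, the addition formula for $\tanh$ gives
$$\tfrac12E(Y)=\tau(t)\,\frac{\sinh^2\beta}{\cosh^2h(t)+\sinh^2\beta}.$$
The two values of $\Gamma_\theta$ thus differ by at least
$$\Lambda\,\tau(t)^2\{1-\tau(t)^2\}\tanh^2\!\beta\;\Pr(|W^*|\le2).\tag{4.7}$$
By Step 1, the integral of this nonnegative quantity is negligible.

If $|W_0|\le r$ then $|W^*|\le2r$, and changing at most $r$ true labels achieves $|W^*|\le2$. By Lemma 6, each change multiplies the probability by at least $c\omega^2$. Each outcome arises from at most $N^r$ outcomes in this way. So $\Pr(|W^*|\le2)\ge(c\omega^2/N)^rq$.

Next, $\sum_e\tanh^2\beta\ge c\omega^2$. Since $h$ is affine, the sum of $\tau(t)^2$ over the vertices is at least $cN^{-6}\|\tau\|^2$. Summing (4.7) over $e$ and $t$ shows that $\int\omega^{2r+4}\|\tau\|^2q\,d\pi$ is negligible. The measure $\|\tau\|^2q\,d\pi$ has mass at most 1, so Hölder's inequality gives (4.6).

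*Step 4: linearization.*

Let $\Lambda$ be the common factor from Step 2, and put $\bar\pi=\Lambda\pi/\int\Lambda\|\tau\|^2d\pi$. Then $\bar\pi\le C^r\pi$ and $\int\|\tau\|^2d\bar\pi=1$. Let $\pi_0$ be the restriction of $\bar\pi$ to $\{\|\tau\|\le N^{-2}\}$.

Let $\Psi_i$ be the value of $\Psi$ when all $y_j=0$ and $M=M_i$. Let $\gamma\ge cN^{-1/2}$ be the value of $\partial\Psi/\partial u_j$ at $u=0$. Define
$$F_i(t)=\int\tau(t)\Psi_i\,d\bar\pi,\qquad J(t)=\gamma\int\tau(t)\,b\,d\pi_0.$$
These functions are holomorphic and bounded by $CN$ on $U$. We show that, for every listed triple $(M_i,S,t)$,
$$F_i(t)+J(t)'(S-S_0)\quad\text{is negligible.}\tag{4.8}$$

If $\|\tau\|>N^{-2}$, Lemma 1 gives $|\Psi-\Psi_i|\le r\omega q$. Hence $|\tau(t)(\Psi-\Psi_i)|\le N^3\omega\|\tau\|^2q$.

If $\|\tau\|\le N^{-2}$, then $q\ge1/N$ by comparison with fair labels. Each $\partial\Psi/\partial u_j$ is even in $u$, and so equals $\gamma+O(N^2\|\tau\|^2)$. Also $\tau(y_j)-\tau(0)=b'y_j+O(\omega\|\tau\|^2)$. Therefore
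$$\Psi-\Psi_i=\gamma\,b'(S-S_0)+O(N^4\omega\|\tau\|^2q).$$
Now (4.8) follows from Step 1 and (4.6).

*Step 5: consequences of Family I.*

Call a quantity *$k$-small* if its modulus is at most $e^{-ck}$. Put $e_0=S_0/|S_0|$ and
$$\lambda_i(\xi)=-\frac{\xi}{\rho_i|S_0|},\qquad G_i(\xi)=F_i(\xi e_0)+\{\lambda_i(\xi)-1\}\,J(\xi e_0)'S_0.$$
By (4.8), $G_i$ is negligible at $k_1$ equally spaced points. They span an interval whose length lies between $N^{-4}$ and $N^{-1}$. By Lemma 3(b), $G_i$ is $k_1$-small on $[-R,R]$.

The configurations defining $\Psi_1$ and $\Psi_2$ differ in the label of one point at $0$. Let $V$ be $W$ without the term for this point. Then
$$\Psi_2-\Psi_1=\tau(0)\Delta,\qquad\Delta=E[\operatorname{sgn}(V+1)-\operatorname{sgn}(V-1)],\qquad\Pr(|V|\le1)\le\Delta\le2q.$$
Hence
$$G_2(0)-G_1(0)=\int\tau(0)^2\Delta\,d\bar\pi\quad\text{is $k_1$-small.}\tag{4.9}$$
By the Cauchy–Schwarz inequality, $F_2-F_1$ is $k_1$-small on $\mathcal B$.

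We have $|\lambda_2(\pm1)-\lambda_1(\pm1)|\ge c/N$. Evaluating $G_2-G_1$ at $\pm1$ therefore shows that $J(\pm e_0)'e_0$ is $k_1$-small. For any unit vector $e$,
$$\{J(e)-J(-e)\}'e=\gamma\int\{\tau(e)-\tau(-e)\}\,b'e\,d\pi_0\ge\gamma\int(b'e)^2d\pi_0.\tag{4.10}$$
Thus $\int(b'e_0)^2d\pi_0$ is $k_1$-small. By the Cauchy–Schwarz inequality again, $J(t)'S_0$ is $k_1$-small on $\mathcal B$.

*Step 6: consequences of Family II, and the contradiction.*

Use (4.8) for Family II, first with $v=0$ and then with the other values of $v$. By Step 5, $F_1$ and all coordinates of $J$ are $k_1$-small on the grid. They are therefore at most $N^{-k_2}$ there. By Lemma 3(b), they are $k_2$-small on $\mathcal B$. By (4.10), so is $\int|b|^2d\pi_0$.

We have $\|\tau\|^2\le2\tau(0)^2+2\omega^2$ and $\omega\le C|b|$. When $\|\tau\|>N^{-2}$ we also have $\omega^2\Delta\le4N^2\omega\|\tau\|^2q$. With (4.6) and (4.9), these facts show that
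$$\int\|\tau\|^2\Delta\,d\bar\pi\quad\text{is $k_2$-small.}\tag{4.11}$$
Let $\bar W=E(W)$ in the configuration defining $\Psi_1$. Then
$$\int\bar W\Psi_1\,d\bar\pi=\sum_{i\le n}s_iF_1(x_i)+(M_1-M_0)F_1(0)\quad\text{is $k_2$-small.}\tag{4.12}$$

On the other hand, every $\theta$ satisfies
$$\|\tau\|^2\le4\bar W\Psi_1+N^6\|\tau\|^2\Delta.\tag{4.13}$$
If $\Delta\ge N^{-3}$, this follows from $|\bar W\Psi_1|\le N^2\|\tau\|^2$. Suppose $\Delta<N^{-3}$. A sum of independent signs is unimodal on its lattice (Keilson and Gerber, 1971). The mode of $V$ has probability at least $1/N$, so it lies outside $[-1,1]$. Say it is at least 2. Then every value at most 1 has probability below $N^{-3}$, and so $\Pr(W\ge1)\ge1-N^{-2}$. Hence $\bar W\ge\frac12$ and $\Psi_1\ge\frac12$, which gives (4.13). The case of a negative mode is symmetric.

Integrate (4.13) against $\bar\pi$. The left side gives 1, while the right side tends to 0 by (4.11) and (4.12). This proves the claim.

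*Step 7: construction of $\psi$.*

Apply Lemma 2 to the functions $\Gamma_\theta/\|\tau\|^2$, for nontrivial regular $\theta$. It gives a signed measure $\nu$ on $\mathcal T$, of total variation 1, with $\int\Gamma_\theta\,d\nu\ge e^{-\sqrt N}\|\tau\|^2$.

Put $\varepsilon=e^{-2\sqrt N}$. To a tie at which $\nu$ has sign $\chi=\pm1$, attach the ball of radius $\varepsilon^2$ about $(y,t-\chi\varepsilon D)$. By (4.4) and Cauchy's estimates, $Q$ has sign $-\chi$ on this ball. By Lemma 1, moving the last observation on this ball has gain density $2\chi\Gamma_\theta$.

Let $\psi$ be $1/N$ times the $|\nu|$-average of the indicators of these balls. Their common volume $v_0$ is at least $\exp(-Cr\sqrt N)$. By (4.3) and Cauchy's estimates, the gain is at least
$$\frac{2v_0}{N}\big(e^{-\sqrt N}-N^2C^r\varepsilon\big)\|\tau\|^2\ge e^{-N^{3/5}}\|\tau\|^2.$$

By (4.3), we lose at most half of this bound if we approximate $\psi$ in $L^1(\mathcal B^{r+1})$ from a fixed countable dense family of $[0,1/N]$-valued functions. Since $\|\tau\|^2\ge cw(\theta)$, some member of the family has the stated property. Choose the first such member. This choice is measurable in the base, because the gain is continuous in $\theta$ and countably many $\theta$ suffice to test it. □

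### 4.3. Switching to the competing rule

Let $P_\theta$ be the law of one observation and $P_N$ the empirical law. Let $\operatorname{dist}$ be the supremum distance over half-spaces. For a half-space $H$ let $s_H=2\cdot1_H-1$, and put $g_\theta(H)=|E_\theta Zs_H(X)|$. For $j\ge2$ put
$$\Theta_j=\{\theta:1/j\le\eta\le1-1/j,\ 1/j\le\delta\le j\}.$$

**Lemma 7.** *There is $d_j\in(0,1/(10j))$ with the following property. If $\theta^*\in\Theta_j$ and $\operatorname{dist}(P_\theta,P_{\theta^*})\le3d_j$, then $\theta$ has distinct means and $\sup_H|g_\theta(H)-g_{\theta^*}(H)|\le1/(10j)$.*

**Proof.** Otherwise there are counterexamples $\theta_k,\theta_k^*$ whose distance tends to 0. By affine invariance we may assume $\theta_k^*\to\theta^*\in\Theta_j$, so that $P_{\theta_k}\to P_{\theta^*}$ weakly. Tightness bounds the covariance matrices, and any mean that escapes to infinity has vanishing weight. Every subsequential limit thus represents $P_{\theta^*}$ as a mixture of at most two normal laws with a common covariance matrix. That matrix is nonsingular because $P_{\theta^*}$ has a density.

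Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968), so $\theta_k\to\theta^*$ up to an exchange of labels. The joint laws of $(X,Z)$ then converge in total variation, up to the sign of $Z$. This is a contradiction. □

The same argument shows that an approximate minimizer of $\operatorname{dist}(P_N,P_\theta)$ is consistent when the means differ. So consistent estimates, as required in the last statement of Theorem 1, exist.

**Proof of Theorem 1.** Fix $j$, and put $L_j=2A_0(1+j^2)$. Let $H_R$ and $H_K$ be the half-spaces of $R_N$ and KM. Let $\mathcal S$ be the event that the full sample is $L_j$-spread and that some $\theta^*$, in a fixed countable dense subset of $\Theta_j$, satisfies
$$\operatorname{dist}(P_N,P_{\theta^*})<d_j,\qquad g_{\theta^*}(H_R)>g_{\theta^*}(H_K)+1/j.$$

We first bound the probability of a harmful switch. By the Vapnik–Chervonenkis and bounded-difference inequalities (Devroye et al., 1996), there is $c_1\in(0,1]$ such that, for large $N$ and all $\theta$,
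$$\operatorname{dist}(P_N,P_\theta)<d_j/2,\qquad\sup_H\Big|\frac1N\sum_i\tau(X_i)s_H(X_i)-E_\theta Zs_H(X)\Big|<d_j\tag{4.14}$$
with probability at least $1-e^{-c_1N}$. The conditional expected score of $s$ lies between $|\sum s_i\tau(X_i)|$ and $|\sum s_i\tau(X_i)|+\sqrt N$. By Lemma 7, on $\mathcal S$ and (4.14) the conditional gain of $R_N$ is at least $0.6N/j-\sqrt N>0$. So the event $\mathcal E$ that $\mathcal S$ occurs with negative conditional gain has
$$\Pr(\mathcal E)\le e^{-c_1N}.\tag{4.15}$$

Widely separated clusters need a sharper bound. Choose $p_0\le\min(d_j,\frac14)$ so small that, for large $N$, at most $e^{c_1N/4}$ label sequences have minority fraction at most $p_0$. By (4.1), there is $\delta_0\ge1$ such that, for $\delta>\delta_0$, a typical $L_j$-spread sample must have one of these sequences. Each has probability at most $\eta_{\max}^N$.

Given such a sequence, the majority subsample is within $d_j$ of its normal law, except with probability $e^{-3c_1N/4}$. Then $P_N$ is within $2d_j$ of that law, and Lemma 7 rules out $\mathcal S$. Hence
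$$\Pr(\mathcal S)\le e^{-4N}+\eta_{\max}^Ne^{-c_1N/2}\le2\eta_{\max}^Ne^{-c_1N/2}\qquad(\delta>\delta_0).\tag{4.16}$$

Take $L$ and $A$ from Lemma 5, with this $\delta_0$ and $\varepsilon=c_1/4$. Define the rule $R_N^{(j)}$ as follows.

1. If the base is $L$-stable, then with the probability $\psi$ of Proposition 1 return the KM partition with $X_N$ moved.
2. If no move was made, return $R_N$ on $\mathcal S$ and KM off $\mathcal S$.

The gain of this rule is the gain from the move plus the gain from the switch.

By Lemma 1, any two partitions differ in conditional expected score by at most $2N^2\max_i\tau(X_i)^2$. Given $Z$, the variable $h(X)$ is normal with mean $\frac12\ln(\eta_+/\eta_-)\pm\delta^2/4$ and variance $\delta^2/4$. So $E\tau(X)^4\le Cw(\theta)^2$. By the Cauchy–Schwarz inequality, the loss incurred on any event $\mathcal F$ determined by the data is at most $CN^3w(\theta)\Pr(\mathcal F)^{1/2}$. It is also at most $N\Pr(\mathcal F)$.

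For $\delta\le\delta_0$, Proposition 1, Lemma 5 and (4.15) show that the gain is at least
$$w(\theta)\Big\{e^{-N^{2/3}}\big(e^{-c_1N/4}-2e^{-4n}\big)-CN^3\big(e^{-2n}+e^{-c_1N/2}\big)\Big\}.$$
For $\delta>\delta_0$ we have $w(\theta)=1$, and by (4.16) the gain is at least
$$e^{-N^{2/3}}\big(\eta_{\max}^Ne^{-c_1N/4}-2e^{-4n}\big)-CN^3e^{-2n}-2N\eta_{\max}^Ne^{-c_1N/2}.$$
Since $\eta_{\max}\ge\frac12$, there is $N_j$ such that for $N\ge N_j$ the gain is positive at every nontrivial $\theta$. At trivial $\theta$ it is zero.

Now let $\theta\in\Theta_j$. With probability tending to 1, uniformly on $\Theta_j$, the sample is $L_j$-spread, (4.14) holds, and no move is made. In that case some $\theta^*$ passes the distance test. By Lemma 7, $g_\theta(H_R)>g_\theta(H_K)$ on $\mathcal S$, and $g_\theta(H_R)\le g_\theta(H_K)+2/j$ off $\mathcal S$.

The MCR of a half-space $H$ is $\{1-g_\theta(H)\}/2+o_P(1)$, uniformly in $H$ and $\theta$. After enlarging $N_j$, it follows that for $N\ge N_j$ and $\theta\in\Theta_j$,
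$$\big|\mathrm{MCR}(R_N^{(j)})-\min\{\mathrm{MCR}(R_N),\mathrm{MCR}(\mathrm{KM})\}\big|\le2/j$$
with probability at least $1-1/j$.

Make $N_j$ strictly increasing. Let $R_N^*=R_N^{(j)}$ for $N_j\le N<N_{j+1}$, and $R_N^*=\mathrm{KM}$ for $N<N_0=N_2$. This proves (a), (b) and (c).

Finally, the Bayes half-space maximizes $g_\theta$, and a consistent estimate of it attains the maximum in the limit. The last statement of the theorem therefore follows from (b). □

### 4.4. The case of equal means

If $\mu_+=\mu_-$ and $\eta\ne\frac12$, the Bayes rule puts all observations in one cluster. No rule that dominates K-means can follow it there.

**Proposition 2.** *Suppose that a sequence of rules satisfies $\mathrm{EMCR}\le\mathrm{EMCR}(\mathrm{KM})$ for all $N$ and all homoscedastic $\theta$. Under any single normal law, the fraction $p$ of observations that it assigns to the plus cluster tends to $\frac12$ in probability.*

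**Proof.** Let the law be $\mathrm N(0,\Sigma)$, and write $E_0$ for expectation under it. Consider $\eta=\frac12$ and $\mu_\pm=\pm\varepsilon\Sigma b$. The conditional expected score is an even polynomial in the $s_i\tau(X_i)$. Its coefficients of degree two are equal and positive. For fixed $N$ and $\varepsilon\to0$, the expected score is therefore
$$a_N+\gamma_N\varepsilon^2E_0\Big[\Big(\sum s_ib'X_i\Big)^2-\sum(b'X_i)^2\Big]+o(\varepsilon^2),$$
where $a_N$ and $\gamma_N>0$ do not depend on the rule. Summing over the coordinate vectors $b$ shows that $E_0|\sum s_iX_i|^2$ is at least its value for KM.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The uniform law of large numbers over half-spaces gives, for every rule,
$$N^{-1}\Big|\sum s_iX_i\Big|\le2\|\Sigma\|^{1/2}\phi(\Phi^{-1}(p))+o_P(1).$$
For KM the left side tends to $2\|\Sigma\|^{1/2}\phi(0)$, because the population optima bisect a leading principal axis (Flury, 1990). The squares are uniformly integrable. Hence $E_0\,\phi(\Phi^{-1}(p))^2\to\phi(0)^2$, which forces $p\to\frac12$. □

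**Remark 1.** Qiu and Tamhane (2007, Remark 3) suggest testing one cluster against two before applying K-means. This helps when the proportions are extreme. By Proposition 2, however, a test of fixed level below 1, followed by a single cluster on acceptance, must be worse than K-means for some $N$ and $\theta$.

## 5. Heteroscedastic mixtures with two clusters

The next result holds at small sample sizes, and it includes the spherical homoscedastic model.

**Theorem 2.** *Let $m\ge1$, $N\ge6$ and $B\ge1$. Consider all $\theta$ for which the largest of the $2m$ eigenvalues of $\Sigma_+$ and $\Sigma_-$ is at most $B$ times the smallest. There is a randomized rule, invariant under translation and scaling and differing from KM in at most one observation, whose EMCR is strictly smaller than that of KM at every nontrivial $\theta$ in this class.*

**Proof.** Constants may now depend on $m$, $N$ and $B$. By invariance, assume that $\eta\ge\frac12$, $\mu_+=0$ and all eigenvalues lie in $[1,B]$. Redefine
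$$w(\theta)=\min\{1,(\eta-\tfrac12)^2+|\mu_-|^2+\|\Sigma_+-\Sigma_-\|^2\}.$$
Give the first $N-1$ observations the labels $s=(-,-,+,\dots,+)$. Put $\Gamma_\theta(x)=\tau(x_N)\Psi\prod_if(x_i)$ and
$$\bar\Gamma_\theta(x)=\int_0^\infty\!\!\int_{\mathbb R^m}\Gamma_\theta(\lambda x_1+v,\dots,\lambda x_N+v)\,\lambda^{m(N-1)-1}\,dv\,d\lambda.$$
Let $\mathbb S$ be the unit sphere of centred samples. For bounded invariant $\psi$, the integral $\int\psi\Gamma_\theta\,dx$ is a fixed positive multiple of $\int_{\mathbb S}\psi\bar\Gamma_\theta$. Let $\Omega$ be the set of samples with at least three distinct points.

*Step 1: near each point of $\Omega$, the functions $\bar\Gamma_\theta/w(\theta)$ are holomorphic and uniformly bounded on a common complex neighbourhood.*

Expand $\Gamma_\theta$ over the true label vectors $z$. At a complex point $x+iy$, each term of the integrand has modulus at most
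$$C\lambda^{m(N-1)-1}\exp\Big\{-\frac{\lambda^2\,\mathrm{SS}_z(x)+N|\lambda\bar x+v-\bar\mu_z|^2}{2B}+\frac{\lambda^2|y|^2}2\Big\}.$$
Here $\mathrm{SS}_z$ is the within-group sum of squares for $z$, and $\bar\mu_z$ is the average of the $\mu_{z_i}$. On $\Omega$, every $\mathrm{SS}_z$ is locally bounded below. So for small $|y|$ the integral is bounded uniformly in $\theta$.

When $w(\theta)<1$, the same estimate bounds the second derivatives in $\theta$. Both $\tau$ and $\Psi$ vanish at trivial $\theta$, so $\bar\Gamma_\theta$ vanishes there to second order. Thus $|\bar\Gamma_\theta|\le Cw(\theta)$.

*Step 2: a sample at which every parameter prefers the plus cluster.*

Fix a unit vector $e$, and let $x^*=(-e,e,-e,e,0,\dots,0)\in\Omega$. At $\lambda x^*+v$ we have $W=V+Y$. Here $V=(Z_3+Z_4)-(Z_1+Z_2)$ is symmetric, with $\Pr(V=0)\ge\frac13$. The variable $Y$ is a sum of $N-5\ge1$ independent labels with mean $\tau(v)$.

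The function $k\mapsto E\operatorname{sgn}(V+k)$ is odd and is at least $\frac13$ for $k\ge1$. For $k>0$, the difference $\Pr(Y=k)-\Pr(Y=-k)$ is zero or has the sign of $\tau(v)$. For $k=N-5$ its modulus is at least $c|\tau(v)|$. Hence $\tau(v)\Psi\ge c\,\tau(v)^2$. Since $f\ge c$ on bounded sets,
$$\bar\Gamma_\theta(x^*)\ge c\int_{|v|\le1}\tau(v)^2dv\ge c\min(1,\|h\|^2)\ge c\,w(\theta).\tag{5.1}$$
Here $\|h\|$ is the norm of the coefficients of the quadratic polynomial $h$. For the last inequality, note that the quadratic, linear and constant coefficients control in turn $\Sigma_+-\Sigma_-$, $\mu_-$ and $\eta-\frac12$.

*Step 3: continuation along the K-means boundary.*

Let $n_\pm$ and $\bar x_\pm$ be the sizes and means of the two groups of $s$, and put $\alpha_\pm=n_\pm/(n_\pm+1)$. As before, the assignment of $x_N$ is governed by
$$Q=\alpha_-|x_N-\bar x_-|^2-\alpha_+|x_N-\bar x_+|^2.$$
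This function vanishes on the linear space
$$\mathcal V=\{x:\sqrt{\alpha_+}\,(x_N-\bar x_+)+\sqrt{\alpha_-}\,(x_N-\bar x_-)=0\},$$
which contains $x^*$ and is parametrized by $x_1,\dots,x_{N-1}$. The set $\mathcal V\setminus\Omega$ lies in finitely many subspaces of codimension at least $m(N-3)\ge2$. So $\mathcal V\cap\Omega$ is connected.

The space $\mathcal V$ also contains the point $x^\circ=(-e,-e,e,\dots,e,x_N)$, for a suitable $x_N$ strictly between $-e$ and $e$. At $x^\circ$ the optimal partitions are exactly $(s,+1)$ and $(s,-1)$. Near $x^\circ$, therefore, KM returns $(s,\operatorname{sgn}Q)$, and $\nabla Q\ne0$. Let $\mathcal T$ be a small compact neighbourhood, in $\mathcal V\cap\mathbb S$, of the centred and normalized $x^\circ$.

Suppose that a sequence of convex combinations of the $\bar\Gamma_\theta/w(\theta)$ tends to 0 uniformly on $\mathcal T$. By Step 1 and Montel's theorem, a subsequence converges on $\Omega$ to a real-analytic function. By translation invariance and homogeneity, the limit vanishes on an open subset of $\mathcal V$. It then vanishes on all of $\mathcal V\cap\Omega$, contrary to (5.1).

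Lemma 2 thus gives a signed measure $\nu$ on $\mathcal T$ with $\int\bar\Gamma_\theta\,d\nu\ge c\,w(\theta)$ for all $\theta$ in the class. Replace each point at which $\nu$ has sign $\chi$ by a nearby cap of $\mathbb S$ on which $Q$ has sign $-\chi$, all caps having the same small radius. Let $\psi$ be the $|\nu|$-average of their indicators, extended by invariance.

The functions $\bar\Gamma_\theta/w(\theta)$ are equicontinuous by Step 1. So, by Lemma 1, moving $X_N$ with probability $\psi$ has gain at least $c\,w(\theta)$. □

## 6. Discussion and conclusions

For two homoscedastic normal clusters, the small-sample advantage of K-means and the large-sample advantage of the MM method can be combined in a single rule. That rule is never worse than K-means, and it is asymptotically Bayes whenever the means differ. For heteroscedastic clusters with a bounded eigenvalue ratio, K-means can be improved uniformly from six observations on.

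The results have several limits. They concern the global minimizer of the K-means criterion, not the output of an iteration from an arbitrary start. The probability of moving an observation comes from a separation argument, so we have no efficient algorithm for it. We have not computed $N_0(m)$, and below it the rule of Theorem 1 is K-means itself. Where K-means is already nearly optimal, the guaranteed improvement is extremely small. Its role is to pay for the switch, which supplies the substantial improvement elsewhere.

Three problems remain open. The first is to find a practical rule with the guarantees of Theorem 1. The second is to obtain the asymptotic Bayes property under heteroscedasticity, since the identity behind (4.7) uses the linearity of the log-odds. The third is to decide whether K-means is admissible for three or more clusters.

## References

Brown, L.D., 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist. 42, 855–903.

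Bryant, P., Williamson, J.A., 1978. Asymptotic behaviour of classification maximum likelihood estimates. Biometrika 65, 273–281.

Das Gupta, S., 1965. Optimum classification rules for classification into two multivariate normal populations. Ann. Math. Statist. 36, 1174–1184.

Devroye, L., Györfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.

Flury, B.A., 1990. Principal points. Biometrika 77, 33–41.

Gassiat, É., Kaddouri, I., Naulet, Z., 2023. Clustering risk in non-parametric hidden Markov and i.i.d. models. arXiv:2309.12238.

Keilson, J., Gerber, H., 1971. Some results for discrete unimodality. J. Amer. Statist. Assoc. 66, 386–389.

Lu, Y., Zhou, H.H., 2016. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

MacQueen, J.B., 1967. Some methods for classification and analysis of multivariate observations. Proc. Fifth Berkeley Symp. Math. Statist. Probab. 1, 281–297.

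Ndaoud, M., 2022. Sharp optimal recovery in the two component Gaussian mixture model. Ann. Statist. 50, 2096–2126.

Pollard, D., 1981. Strong consistency of k-means clustering. Ann. Statist. 9, 135–140.

Qiu, D., Tamhane, A.C., 2007. A comparative study of the K-means algorithm and the normal mixture model for clustering: Univariate case. J. Statist. Plann. Inference, doi:10.1016/j.jspi.2007.03.045.

Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press, Cambridge.

Robbins, H., 1951. Asymptotically subminimax solutions of compound statistical decision problems. Proc. Second Berkeley Symp. Math. Statist. Probab., 131–148.

Sacks, J., 1963. Generalized Bayes solutions in estimation problems. Ann. Math. Statist. 34, 751–768.

Scott, A.J., Symons, M.J., 1971. Clustering methods based on likelihood ratio criteria. Biometrics 27, 387–397.

Serov, V., Balanov, A., Bendory, T., 2026. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

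Stein, C., 1955. A necessary and sufficient condition for admissibility. Ann. Math. Statist. 26, 518–522.

Yakowitz, S.J., Spragins, J.D., 1968. On the identifiability of finite mixtures. Ann. Math. Statist. 39, 209–214.
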